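# Failing to learn Nash: alternating proximal play in polynomial ordinal potential games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two players who reply in alternation and pay a cost to change their actions. If the game has an exact potential with the Kurdyka-Lojasiewicz property, bounded plays are known to converge with finite length. We show that this fails for ordinal potentials, even with polynomial data. Let both players evaluate their losses through the same increasing utility $U$ having a power singularity, such as $U(r)=r^3$. For every polynomial vector field with a forward invariant ball, we construct a two-player polynomial exact potential game in which the plays starting from an open set are asymptotic to orbits of the field, and every orbit in the ball occurs. Costs to change are Euclidean and their weights are constant. In particular, a play can circle forever, or converge along a path of infinite length. In the other direction, for smooth potentials, finite length survives every locally bi-Lipschitz utility. For semialgebraic utilities these two cases are exhaustive.

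**Key words:** Nash equilibrium; ordinal potential; alternation; inertia; finite time; proximal algorithm; Kurdyka-Lojasiewicz property.

**MSC Subject Classification:** Primary: 91A26, 65K10, 90C26; Secondary: 37C50, 14P10.

## 1 Introduction.

**Is "learning to play Nash" a matter of preferences?** Da Cruz Neto, Oliveira, Soares and Soubeyran [10] study two players with losses

$$F(x,y)=f(x)+\Psi(x,y),\qquad G(x,y)=g(y)+\Psi(x,y),$$

and exact potential $H=f+g+\Psi$. Each player in turn minimizes the sum of a loss and a squared cost to change. When $H$ has the Kurdyka-Lojasiewicz (KL) property, they obtain three conclusions for bounded plays. The play converges. Its length, which is the learning time of their model, is finite. If the desingularizing function is a power, the distance to the limit decays at least like a power of the number of rounds.

Their survey of the literature lists wider classes of games, with weighted, ordinal, best reply and pseudo potentials. A weighted potential is reduced to an exact one by rescaling the costs. The next class is that of ordinal potentials (Monderer and Shapley [16]), where a unilateral deviation changes the deviator's loss and the potential with the same sign.

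A particularly mild way to enter this class is to replace $(F,G)$ by $(U\circ F,U\circ G)$ with $U$ increasing. Each player ranks all outcomes as before, so best replies and Nash equilibria are unchanged. The same function $H$ still decreases along every play. We ask whether the three conclusions survive.

**Main results** We show that all three can fail, and we determine which semialgebraic utilities preserve convergence.

i) Let $U$ have a power singularity (Definition 2.1), and let $v$ be a polynomial vector field on $\mathbb R^q$ with a forward invariant ball. We construct a polynomial exact potential game on $\mathbb R^{q+2}\times\mathbb R^{q+4}$, with Euclidean costs and constant equal weights, whose plays under $U$ from an open set are asymptotic to orbits of $v$. Every orbit in the ball occurs (Theorem 4.2).

ii) For $U(r)=r^3$ this gives polynomial games with a polynomial ordinal potential. In one of them, an open set of plays accumulates on circles of Nash equilibria. In another, an open set of plays converges with infinite length, and no faster than $(\log k)^{-1/2}$ (Corollary 5.1).

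iii) If $U$ is locally bi-Lipschitz and $H$ is a smooth KL function, bounded plays have finite length for all quasi distances comparable to the Riemannian distance (Theorem 4.1). Among semialgebraic utilities, the locally bi-Lipschitz ones are therefore exactly those which preserve convergence (Corollary 5.2).

The contribution lies in i). The sufficient condition in iii) is a short adaptation of the argument of Attouch et al. [4], and serves to show that i) is sharp.

**Literature on potential games with inertia** Alternation with costs to move was introduced by Attouch et al. [5]. Its KL analysis is due to Attouch et al. [4] in Euclidean spaces and to [10] on Hadamard manifolds. Bento et al. [8] recently improved the rates. All these results concern exact potentials.

For ordinal and related potentials, Facchinei et al. [12] study limit points of regularized Gauss-Seidel methods, and Bervoets et al. [9] study payoff-based learning. Barakat [6] treats normalized gradient play under a nondegeneracy condition. Krishnan et al. [14] consider prospect-theoretic games that have a weighted potential. We know of no earlier result deciding whether bounded alternating proximal plays converge in polynomial ordinal potential games.

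**Literature on non convergent descent** The classical non convergent gradient curves use smooth functions that are not analytic; see Absil et al. [1], and Anagnostides et al. [2] for a recent use in learning. For algebraic or analytic data, the closest examples are those of Dinh et al. [11], where a sub-Riemannian gradient curve of a polynomial accumulates on a closed curve, and of Grandjean [13], where a singular metric makes gradient curves spiral. In our problem the geometry is Euclidean. A utility can only alter one number, the ratio between the responsiveness of the two players.

Lin et al. [15] obtain non convergence of simultaneous regret matching in a finite game with common payoffs and many players. Their example relies on the memory of that rule, and they show that alternation restores convergence. The idea of measuring the complexity of a learning rule by the flows it can imitate appears in Andrade et al. [3], for replicator dynamics in general matrix games.

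Two ideas in our proof are borrowed. One is the production of a net displacement by a cyclic change of shape, as in swimming at low Reynolds number (Shapere and Wilczek [17]). The other is the passage from exponentially small errors to a true orbit (Benaïm and Hirsch [7]).

Section 2 describes the model and Section 3 constructs the game. Section 4 proves the two theorems, and Section 5 draws the consequences for learning. Section 6 records what remains true for every utility. Section 7 discusses prospect theory, and Section 8 concludes.

## 2 Alternation with a utility of losses: the model.

**Games and costs to change** Let $F,G,H$ be as above. We work under the following hypothesis $(\mathcal A)$.

- The action spaces $M,N$ are complete connected Riemannian manifolds of finite dimension.
- The functions $f,g,\Psi$ are continuous, and $H$ is $C^1$ with a gradient that is Lipschitz on bounded sets.
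- The costs to change $C_M,C_N$ satisfy the triangle inequality, and $\alpha d_M\le C_M\le\beta d_M$, $\alpha d_N\le C_N\le \beta d_N$ for some $\alpha,\beta>0$. They need not be symmetric.
- The weights $\lambda_k,\mu_k$ lie in an interval $[\lambda_-,\lambda_+]\subset(0,+\infty)$.

A *utility* is a continuous strictly increasing function $U:\mathbb R\to\mathbb R$. A *play* is a sequence $z_k=(x_k,y_k)$ such that

$$
\begin{cases}
x_{k+1}\in\arg\min\{U(F(x,y_k))+\frac1{2\lambda_k}C_M^2(x_k,x),\ x\in M\},\\[2pt]
y_{k+1}\in\arg\min\{U(G(x_{k+1},y))+\frac1{2\mu_k}C_N^2(y_k,y),\ y\in N\}.
\end{cases}\tag{2.1}
$$

For $U(r)=r$ this is the algorithm of [10]. There the players move at constant speed, so the *learning time* is finite exactly when $\sum_k d(z_k,z_{k+1})<+\infty$, where $d$ is the product distance.

Recall that $H$ is a *KL function* if each point $\bar z$ has the following property. There is a continuous concave $\varphi:[0,\delta)\to\mathbb R_+$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\delta)$, such that

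$$\varphi'(H(z)-H(\bar z))\,\|\mathrm{grad}\,H(z)\|\ge1$$

whenever $z$ is near $\bar z$ and $0<H(z)-H(\bar z)<\delta$. Polynomials are KL functions by the Lojasiewicz inequality.

**Two kinds of utilities** A utility is *locally bi-Lipschitz* if, on each compact interval, its difference quotients lie between two positive constants.

**Definition 2.1.** *A utility $U$ has a power singularity if there are $\bar r\in\mathbb R$, $\sigma\in\{-1,1\}$, $m\ne0$ and $c_0>0$ such that $V(r):=U'(\bar r+\sigma r)$ exists and is $C^1$ for small $r>0$, with*

$$V(r)=(c_0+o(1))\,r^m,\qquad V'(r)=O(r^{m-1})\qquad(r\downarrow0).\tag{2.2}$$

For example, $\mathrm{sign}(r)|r|^\nu$ has a power singularity for every positive $\nu\ne1$.

**Lemma 2.1.** *A semialgebraic utility is locally bi-Lipschitz or has a power singularity.*

*Proof.* For each $\bar r$ and $\sigma$, the function $U(\bar r+\sigma r)$ is given for small $r>0$ by a nonconstant convergent Puiseux series. Differentiating it gives (2.2) for some rational $m$. If $m=0$ for all $\bar r$ and $\sigma$, then $U'$ lies between two positive constants on a punctured neighbourhood of each point. Hence $U$ is locally bi-Lipschitz. ∎

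## 3 Action spaces and losses: construction of the game.

Fix a utility with a power singularity. Fix also a polynomial vector field $v$ on $\mathbb R^q$ for which the ball $B=\{|\xi|<R\}$ is forward invariant.

### 3.1 Parameters.

Choose an integer $j\ge1$ such that $p:=j|m|\ge4$. Put $(j_1,j_2)=(j,0)$ if $m>0$, and $(j_1,j_2)=(0,j)$ if $m<0$. For $c\in[-1,1]$ define

$$D(c)=c+\varrho(c)\left(\tfrac12-c-c^2\right),\qquad \varrho(c)=\left(\tfrac43(1-c)\right)^{p/2}.$$

**Lemma 3.1.** *$D$ is positive on $[-1,1]$.*

*Proof.* If $c\le0$, then $\frac12-c-c^2\ge\frac12$ and $\varrho\ge\frac{16}9(1-2c)$, so $D\ge\frac89$. If $0<c\le\frac14$, both terms of $D$ are positive. If $\frac14\le c\le\frac12$, then $0\le\varrho\le1$ and $D=(1-\varrho)c+\varrho(\frac12-c^2)\ge\frac14$. If $c\ge\frac12$, then $\varrho\le\frac49$ and $0\le c^2+c-\frac12\le\frac32c$, so $D\ge c/3$. ∎

Set $A=9(1+\max D)$, which depends only on $p$. Let $\Phi_\tau$ be the flow of a smooth compactly supported field equal to $v$ on $\{|\xi|\le R+2\}$, and let $L$ be the Lipschitz constant of that field. Multiplying the field by a positive constant only rescales time, so we may assume

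$$16AL\le1/p.\tag{3.1}$$

### 3.2 The valley and the losses.

The actions are

$$x=(a,b,\xi)\in M=\mathbb R^2\times\mathbb R^q,\qquad y=(a',b',w,u,\eta)\in N=\mathbb R^4\times\mathbb R^q.$$

For $u\ne0$ put

$$n=\frac w{u^2},\qquad s=\frac{b'-u}{u^2},\qquad c=1-\tfrac34(n^2-u^2),$$

and define $e=(e_0,e_1,e_2,e_3,e_4)\in\mathbb R^4\times\mathbb R^q$ by

$$
\begin{gathered}
e_0=c^2+s^2-1,\qquad e_1=a-u^2n^{j_1},\qquad e_2=a'-u^2n^{j_2},\\
e_3=b-u+u^2s(1+\tfrac c2),\qquad e_4=n(\eta-u^2\xi)+u^3s\,v(\xi).
\end{gathered}\tag{3.2}
$$

Each component of $e$ is a polynomial divided by a power of $u$. Let $\ell$ be a large integer, to be fixed in Section 4.2, such that $u^{\ell-1}e$ is polynomial. The game is

$$H=u^{6\ell}+u^{2\ell}|e|^2,\qquad F=H+\bar r+\sigma a',\qquad G=H+\bar r+\sigma a.\tag{3.3}$$

It has the canonical form, with $f=-\bar r-\sigma a$, $g=-\bar r-\sigma a'$ and $\Psi=H-f-g$. The potential $H$ is a nonnegative polynomial which vanishes where $u=0$. Therefore every point

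$$\iota(\xi):=((0,0,\xi),0)$$

minimizes $H$ and is a Nash equilibrium.

We introduce coordinates on the bounded open set

$$W=\{0<u<1,\ w>0,\ |\xi|<R+2,\ |e|<u^2/2\}.$$

Write $(c,s)=\sqrt{1+e_0}\,(\cos\theta,\sin\theta)$. Then $n^2=u^2+\frac43(1-c)\ge\frac23u^2$, and the formulas above can be solved for $w,b',a,a',b,\eta$. This gives a diffeomorphism $z=Z(u,\theta,\xi,e)$ onto $W$, with $\theta$ taken modulo $2\pi$. The first and second derivatives of $Z$ and of its inverse are bounded by a constant times a negative power of $u$. The map $Z$ does not depend on $\ell$.

We call $\{e=0\}$ the *valley*. On it,

$$
\begin{gathered}
a=u^2n^{j_1},\qquad a'=u^2n^{j_2},\qquad w=u^2n,\\
b=u+u^2h(\theta),\qquad b'=u+u^2\sin\theta,\qquad \eta=u^2(\xi-S\,v(\xi)),
\end{gathered}\tag{3.4}
$$

where

$$n=\sqrt{u^2+\tfrac43(1-\cos\theta)},\qquad h=-\sin\theta\,(1+\tfrac12\cos\theta),\qquad S=\frac{u\sin\theta}{n}.$$

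**Remark 3.1.** The following picture is only a guide to the proofs. The potential keeps the play close to the valley and pushes $u$ down. The externalities $a,a'$ set the level of the opponent's loss, and hence the opponent's marginal utility. As $\theta$ turns, the two players become the more inert one in alternation. The inert player holds $b$ or $b'$ almost fixed while $u$ falls, and this keeps $\theta$ turning. Once per turn, near $\theta=0$, player $G$ is so inert that $\eta$ is frozen. At that moment $S$ rises by an amount of order $u$, so $\xi$ advances along $v$.

### 3.3 The metric of relative inertia.

Where $a$ and $a'$ are small and positive, consider the Riemannian metric

$$\gamma=\rho\,|dx|^2+|dy|^2,\qquad \rho=V(a)/V(a').$$

Write $\omega=(\theta,\xi)$, and denote by $\gamma_{\omega\omega},\gamma_{\omega u},\dots$ the blocks of $\gamma$ in the coordinates $(u,\omega,e)$. On the valley define

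$$\Gamma(u,\omega)=(\Gamma^\theta,\Gamma^\xi)=-\gamma_{\omega\omega}^{-1}\gamma_{\omega u},\qquad \kappa=\frac{\rho}{u^4},\qquad \chi=\frac{u^3}{n^3(1+\kappa)}.$$

The solutions of $d\omega/du=\Gamma$ are the curves of the valley that are $\gamma$-orthogonal to the level sets of $u$. Note that $0<\chi\le1$. By (2.2), uniformly on the valley,

$$\rho=(1+o(1))\,n^p\qquad(u\to0).\tag{3.5}$$

We shall also use

$$u^2+\theta^2/4\le n^2\le u^2+\theta^2\qquad(|\theta|\le\pi).\tag{3.6}$$

**Proposition 3.1.** *There is $C>0$ such that, for small $u$, uniformly in $\theta$ and $|\xi|<R+2$,*

$$C^{-1}u^{-2}\le-\Gamma^\theta\le Au^{-2},\qquad \frac{\Gamma^\xi}{\Gamma^\theta}=\chi\,v(\xi)+O\Big(\frac u{1+\kappa}\Big).$$

*Proof.* Here $c=\cos\theta$ and $s=\sin\theta$. We have $u\le n\le2$, $|s|\le2n$ and $1-c\le n^2$. Moreover $n_u=u/n$ and $n_\theta=2s/(3n)$. Both derivatives are bounded, and $n_\theta^2+c^2\ge1/9$. Next, $S=O(u)$, $S_u=O(1)$ and

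$$S_\theta=\frac{u\left(cu^2-\frac23(1-c)^2\right)}{n^3}=\frac{u^3}{n^3}+O(u).$$

Put $J=I-S\,Dv(\xi)=I+O(u)$. The partial derivatives of the coordinates along the valley are as follows.

| coordinate | $\partial_u$ | $\partial_\theta$ | $\partial_\xi$ |
|---|---|---|---|
| $a,\ a'$ | $O(u)$ | $O(u^2)$ | $0$ |
| $b$ | $1+O(u)$ | $u^2(\frac12-c-c^2)$ | $0$ |
| $\xi$ | $0$ | $0$ | $I$ |
| $b'$ | $1+O(u)$ | $u^2c$ | $0$ |
| $w$ | $O(u)$ | $u^2n_\theta$ | $0$ |
| $u$ | $1$ | $0$ | $0$ |
| $\eta$ | $O(u)$ | $-u^2S_\theta v$ | $u^2J$ |

By (3.5), $\rho$ is bounded and tends uniformly to $\varrho(c)$. Hence

$$
\begin{gathered}
\gamma_{\theta u}=u^2(D(c)+o(1)),\qquad \gamma_{\xi u}=O(u^3),\qquad \gamma_{\theta\theta}=O(u^4),\\
\gamma_{\xi\theta}=-u^4S_\theta J^Tv,\qquad \gamma_{\xi\xi}=u^4(\kappa I+J^TJ).
\end{gathered}
$$

Since $(\kappa I+J^TJ)^{-1}=(I+O(u))/(1+\kappa)$, the $\xi$-rows of $\gamma_{\omega\omega}\Gamma=-\gamma_{\omega u}$ give

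$$\Gamma^\xi=\frac{I+O(u)}{1+\kappa}\left(\Gamma^\theta S_\theta J^Tv+O(u^{-1})\right).\tag{3.7}$$

Eliminating $\Gamma^\xi$ from the $\theta$-row gives

$$\gamma^*\,\Gamma^\theta=-u^2(D(c)+o(1)),\qquad \gamma^*:=\gamma_{\theta\theta}-\gamma_{\xi\theta}^T\gamma_{\xi\xi}^{-1}\gamma_{\xi\theta}.$$

The Schur complement $\gamma^*$ is the minimum, over $\zeta\in\mathbb R^q$, of the squared $\gamma$-norm of $\partial_\theta Z+(\partial_\xi Z)\zeta$. Whatever $\zeta$ is, the coordinates $b'$ and $w$ contribute $u^4(c^2+n_\theta^2)$ to this norm. Thus $u^4/9\le\gamma^*\le Cu^4$, and Lemma 3.1 gives the bounds on $\Gamma^\theta$. Dividing (3.7) by $\Gamma^\theta$ and inserting the formula for $S_\theta$ gives the second assertion. ∎

## 4 Alternating proximal algorithms with a utility.

### 4.1 Convergence for bi-Lipschitz utilities.

**Theorem 4.1.** *Assume $(\mathcal A)$. Let $H$ be a KL function and let $U$ be locally bi-Lipschitz. Then every bounded play has finite length and converges to a critical point of $H$.*

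*Proof.* Take a compact set whose interior contains all accumulation points and all terms of the sequences $(z_k)$ and $(x_{k+1},y_k)$. Let $L_-,L_+>0$ bound the difference quotients of $U$ on an interval containing the values of $F$ and $G$ on this set. Put $d_k=d(z_k,z_{k+1})$.

Comparing $x_{k+1}$ with $x_k$ in (2.1) gives

$$\frac{\alpha^2}{2\lambda_+}d_M^2(x_k,x_{k+1})\le L_+\big(H(x_k,y_k)-H(x_{k+1},y_k)\big).$$

Adding the analogous inequality for $G$, we get $H(z_k)-H(z_{k+1})\ge c_1d_k^2$ for some $c_1>0$.

Now compare $x_{k+1}$ with a point $x'$ at distance $\delta$ from it. Since $C_M(x_k,x')\le C_M(x_k,x_{k+1})+\beta\delta$,

$$U(F(x_{k+1},y_k))-U(F(x',y_k))\le\frac{\beta^2}{2\lambda_-}\left(2\delta\, d_M(x_k,x_{k+1})+\delta^2\right).$$

Letting $x'$ tend to $x_{k+1}$ along the direction of steepest descent gives $L_-\|\mathrm{grad}_xH(x_{k+1},y_k)\|\le\beta^2d_k/\lambda_-$. The same bound holds for $\mathrm{grad}_yH(z_{k+1})$. As the gradient is Lipschitz, $\|\mathrm{grad}\,H(z_{k+1})\|\le c_2d_k$ for some $c_2>0$.

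We finish as in [4]. Let $\bar z$ be an accumulation point. Then $H_k:=H(z_k)-H(\bar z)$ decreases to $0$, and $d_k\to0$. If some $H_k$ vanishes, the play is eventually constant. Otherwise, whenever $k$ is large and $z_k$ lies in the KL neighbourhood of $\bar z$, the two estimates above and the concavity of $\varphi$ give

$$d_k^2\le \frac{c_2}{c_1}\,d_{k-1}\big(\varphi(H_k)-\varphi(H_{k+1})\big),\qquad\text{so}\qquad 2d_k\le d_{k-1}+\frac{c_2}{c_1}\big(\varphi(H_k)-\varphi(H_{k+1})\big).$$

Start at an index where $d(z_k,\bar z)$, $d_{k-1}$ and $\varphi(H_k)$ are small. Summing the last inequality shows inductively that the play stays in the neighbourhood and that $\sum d_k<+\infty$. In both cases the gradient estimate shows that the limit is critical. ∎

### 4.2 Plays near the valley.

We return to the game (3.3), with Euclidean distances as costs to change and $\lambda_k=\mu_k=\lambda>0$.

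We write $X=O^*(Y)$ when $|X|\le Cu^{-K}Y$. The letter $K$ denotes an exponent that may grow from line to line, but depends neither on $\ell$ nor on $\lambda$. Multiplicative constants may depend on both. Only finitely many such exponents occur. We fix $\ell$ large compared with all of them, and afterwards take $u$ small.

Define the tube

$$\mathcal T=\{z\in W:\ |e|<u^{3\ell},\ |\xi|<R+1\}.$$

On $\mathcal T$, both $a$ and $a'$ lie between $C^{-1}u^{j+2}$ and $Cu^2$. Consider the block diagonal matrix

$$\Lambda=\lambda\,\mathrm{diag}\big(V(a')I_M,\ V(a)I_N\big).$$

By (2.2), the matrices $\Lambda^{\pm1}$, the functions $\rho^{\pm1}$ and their first derivatives are $O^*(1)$. Note that $\gamma=\lambda V(a)\langle\Lambda^{-1}\cdot,\cdot\rangle$.

A superscript $+$ denotes the value after one round, and $\Delta$ denotes the increment over that round.

**Lemma 4.1.** *Let $z\in\mathcal T$ with $u$ small. Then $z^+$ exists, is unique and depends continuously on $z$. Moreover:*

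*(i) $\Lambda^{-1}\Delta z+\nabla H(z)=O^*(u^{2\ell}|\Delta z|)$;*

*(ii) $|\Delta z|\ge u^KH$ and $\Delta z=O^*(u^{5\ell})$;*

*(iii) $-\Delta H\ge u^K(H+u^{2\ell}|e|)\,|\Delta z|$;*

*(iv) $z^+\in W$ and $|e^+|<(u^+)^{3\ell}$.*

*Proof.* Let $\mathcal N$ be the ball of radius $u^{2\ell}$ about $z$. On $\mathcal N$ we have $e=O^*(u^{2\ell})$. Hence $\mathcal N\subset W$, and on $\mathcal N$

$$H=O^*(u^{6\ell}),\qquad\nabla H=O^*(u^{4\ell}),\qquad\nabla^2H=O^*(u^{2\ell}).$$

It follows that $U\circ F$ is $C^2$ on $\mathcal N$, with

$$\nabla_x(U\circ F)=V(a'+\sigma H)\nabla_xH,\qquad\nabla^2_{xx}(U\circ F)=O^*(u^{2\ell}).$$

So the objective of the first subproblem is strictly convex on the corresponding slice of $\mathcal N$.

Since $H\ge0$ everywhere, $U(F(\cdot,y))\ge U(\bar r+\sigma a')$ on all of $M$. Thus global minimizers exist, and each of them satisfies

$$|x^+-x|^2\le2\lambda\big[U(F(z))-U(\bar r+\sigma a')\big]=O^*(u^{6\ell}).$$

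They lie in that slice, so there is only one. The same argument applies to $y^+$, and $\Delta z=O^*(u^{3\ell})$. Continuity follows from uniqueness and local boundedness.

The optimality conditions are

$$\frac{\Delta x}{\lambda V(a'+\sigma H(x^+,y))}+\nabla_xH(x^+,y)=0,\qquad \frac{\Delta y}{\lambda V(a^++\sigma H(z^+))}+\nabla_yH(z^+)=0.$$

The coefficients of $\Delta x$ and $\Delta y$ differ from those of $\Lambda^{-1}$ by $O^*(u^{3\ell})$. The gradients differ from their values at $z$ by $O^*(u^{2\ell}|\Delta z|)$. This proves (i). In particular, each of $|\Delta z|$ and $|\nabla H(z)|$ is $O^*$ of the other.

In the coordinates $(u,\omega,e)$ we have $\partial_uH\ge H$, $\partial_\omega H=0$ and $|\partial_eH|=2u^{2\ell}|e|$. Hence

$$|\nabla H(z)|\ge u^K(H+u^{2\ell}|e|),\qquad \nabla H(z)=O^*(u^{5\ell}),$$

which gives (ii). By (i) and Taylor's formula,

$$-\Delta H=\langle\Lambda^{-1}\Delta z,\Delta z\rangle+O^*(u^{2\ell}|\Delta z|^2)\ge u^K|\nabla H(z)|\,|\Delta z|,$$

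which gives (iii).

If $|e|\le u^{3\ell}/2$, then (iv) holds because $\Delta e$ and $\Delta u$ are $O^*(u^{5\ell})$. Otherwise (iii) gives $-\Delta H\ge u^{5\ell+K}|\Delta z|$, while $u^{6\ell}+u^{8\ell}$ changes by at most $Cu^{6\ell-1}|\Delta z|$. The negative quantity

$$H-u^{6\ell}-u^{8\ell}=u^{2\ell}(|e|^2-u^{6\ell})$$

therefore decreases, and (iv) holds again. ∎

Consider now a play from $z_0\in\mathcal T$, with $u_0$ small and $|\theta_0|<1$. As $H$ decreases, $u_k\le2u_0$. So Lemma 4.1 applies in every round $k<k_*$, where $k_*\le+\infty$ is the first index with $|\xi_k|\ge R+1$. We lift $\theta_k$ to $\mathbb R$ so that its increments are small. We use the potential as a clock by setting

$$t_k=H(z_k)^{1/(6\ell)}.$$

**Lemma 4.2.** *For $k<k_*$ we have $0<t_k-t_{k+1}\le t_k^\ell$, and $t_k\to0$ if $k_*=+\infty$. Up to the index $k_*$, we have $u_k=t_k+O(t_k^3)$ and there is a continuous function $\hat\omega(t)=(\hat\theta(t),\hat\xi(t))$, affine on each $[t_{k+1},t_k]$, such that*

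$$\hat\omega(t_k)=\omega_k+O(t_k^3),\qquad \hat\omega'(t)=\Gamma(t,\hat\omega(t))+O(t^3)\quad\text{between the nodes}.$$

*The nodes $(t_k,\hat\omega(t_k))$ depend continuously on $z_0$, and the constants do not depend on $z_0$.*

*Proof.* The bound $|e|<u^{3\ell}$ gives $t=u+O(u^{2\ell})$. With Lemma 4.1(ii), this gives $\Delta t=O^*(u^{2\ell})$. By (ii) and (iii), $-\Delta H\ge u^KH^2$. So $t_k$ decreases strictly, and it tends to $0$ if $k_*=+\infty$.

Since $-\Delta H/H\le6\ell\,|\Delta t|/t$, (iii) also gives

$$\Delta z=O^*(|\Delta t|).\tag{4.1}$$

As $H$ does not depend on $\omega$, its gradient is orthogonal to the columns of $\partial_\omega Z$. Thus (i) yields $\gamma(\Delta z,\partial_\omega Z)=O^*(u^{2\ell}|\Delta z|)$. Insert

$$\Delta z=\partial_uZ\,\Delta u+\partial_\omega Z\,\Delta\omega+\partial_eZ\,\Delta e+O^*(|\Delta z|^2)$$

and solve for $\Delta\omega$. The blocks of $\gamma$, the matrix $\gamma_{\omega\omega}^{-1}$ and their first derivatives are $O^*(1)$. Evaluating the coefficients at $e=0$ therefore costs only $O^*(u^{3\ell}|\Delta z|)$. Writing $\Theta(u,\omega)$ for $-\gamma_{\omega\omega}^{-1}\gamma_{\omega e}$ on the valley, we obtain

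$$\Delta\omega=\Gamma\,\Delta u+\Theta\,\Delta e+O^*(u^{2\ell}|\Delta z|).$$

Put $P=(u-t)\Gamma+\Theta e$, so that $P=O^*(u^{2\ell})$. Since $\Delta\Gamma$ and $\Delta\Theta$ are $O^*(|\Delta z|)$,

$$\Delta P=\Gamma\,(\Delta u-\Delta t)+\Theta\,\Delta e+O^*(u^{2\ell}|\Delta z|).$$

Subtracting and using (4.1),

$$\Delta(\omega-P)=\big(\Gamma(u,\omega)+O^*(u^{2\ell})\big)\Delta t.$$

Define $\hat\omega(t_k)=\omega_k-P_k$ and interpolate. For $t\in[t_{k+1},t_k]$, the point $(t,\hat\omega(t))$ is within $O^*(u_k^{2\ell})$ of $(u_k,\omega_k)$. Hence $\hat\omega'(t)=\Gamma(t,\hat\omega(t))+O^*(u_k^{2\ell})$, which implies the stated estimate. The nodes are continuous in $z_0$ by Lemma 4.1. ∎

### 4.3 Convergence to an orbit of a polynomial field.

**Theorem 4.2.** *Let $U$ have a power singularity. Let $v$ be a polynomial vector field on $\mathbb R^q$ whose flow $\Phi$ leaves the ball $B=\{|\xi|<R\}$ forward invariant. Then there is an exact potential game on $\mathbb R^{q+2}\times\mathbb R^{q+4}$, with polynomial losses and a polynomial potential $H\ge0$ vanishing on $\iota(\mathbb R^q)$, which has the following property.*

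*Take Euclidean costs to change and any constant weights $\lambda_k=\mu_k=\lambda>0$. Then there are an open set $\mathcal O$ and a continuous surjection $\Pi:\mathcal O\to B$ such that the play (2.1) from each $z_0\in\mathcal O$ exists, is unique, and satisfies*

$$\big|z_k-\iota\big(\Phi_{\tau_k}(\Pi(z_0))\big)\big|\le Ce^{-\tau_k/C}.\tag{4.2}$$

*Here $C>0$ and the increasing sequence $(\tau_k)$ may depend on $z_0$, and*

$$\tau_k\to+\infty,\qquad \tau_{k+1}-\tau_k\to0,\qquad 0\le\tau_k\le C\log(k+2).$$

*Proof.* Take the game (3.3), with the normalization (3.1). For a small $\bar u>0$, let

$$\mathcal O=\{z\in\mathcal T:\ u<\bar u,\ |\theta|<1,\ |\xi|+u^{1/p}<R\}.$$

Let $z_0\in\mathcal O$. The constants in (4.3)–(4.7) below do not depend on $z_0$.

*Step 1: the angle as a parameter.* By Proposition 3.1 and Lemma 4.2, $\hat\theta$ increases strictly as $t$ decreases. We use it as the parameter and call it $\theta$. With $\chi$ and $\kappa$ evaluated at $(t,\theta)$, we have

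$$\frac1{2A}\le\frac{d(1/t)}{d\theta}\le C,\qquad \frac{d\hat\xi}{d\theta}=\chi\,v(\hat\xi)+O\Big(\frac t{1+\kappa}\Big).\tag{4.3}$$

Indeed, the error $O(t^3)$ of Lemma 4.2 contributes $O(t^5)$ to the second equation. This is absorbed because $\kappa\le Ct^{-4}$.

*Step 2: one turn.* Cut the range of $\theta$ into consecutive intervals $I_0,I_1,\dots$ of length $2\pi$. If $k_*$ is finite, the last one may be incomplete. Let $\bar t_i$ be the value of $t$ at the start of $I_i$. By (4.3), $\bar t_i/2\le t\le\bar t_i$ on $I_i$, and $1/\bar t_{i+1}-1/\bar t_i\ge\pi/A$. We claim that

$$C^{-1}\bar t_i\le\int_{I_i}\chi\,d\theta\le16\,\bar t_i,\qquad \int_{I_i}\frac{t\,d\theta}{1+\kappa}\le C\,\bar t_i^{\,1+4/p},\tag{4.4}$$

where the lower bound is asserted for complete intervals.

Reduce $\theta$ modulo $2\pi$ to $[-\pi,\pi]$. By (3.6), $\chi\le8\bar t_i^{\,3}(\bar t_i^{\,2}+\theta^2)^{-3/2}$, and the integral of this bound over $\mathbb R$ is $16\bar t_i$. For $|\theta|\le\bar t_i$ we have $n\le4t$. Then $\kappa\le C$ because $p\ge4$, and so $\chi\ge C^{-1}$. Finally, (3.5) and (3.6) give $\kappa\ge C^{-1}|\theta|^p\bar t_i^{\,-4}$, which yields the last estimate.

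Let $\tau(\theta)$ be the integral of $\chi$ from the initial angle to $\theta$. From $\bar t_i-\bar t_{i+1}\ge\pi\bar t_i\bar t_{i+1}/A\ge\bar t_i^{\,2}/A$ we get $\bar t_i\le A\log(\bar t_i/\bar t_{i+1})$. Summing (4.4), for small $t_0$,

$$\tau\le16A\log(t_0/t)+16t_0\le16A\log(1/t).\tag{4.5}$$

In view of (3.1), $e^{L\tau}\le t^{-1/p}$.

*Step 3: the limiting orbit.* Put $\zeta(\theta)=\Phi_{-\tau(\theta)}(\hat\xi(\theta))$, using the compactly supported extension of $v$. Between the nodes,

$$\frac{d\zeta}{d\theta}=D\Phi_{-\tau}(\hat\xi)\Big(\frac{d\hat\xi}{d\theta}-\chi\,v(\hat\xi)\Big),\qquad \|D\Phi_{-\tau}\|\le e^{L\tau}\le t^{-1/p}.$$

By (4.3) and (4.4), the variation of $\zeta$ on $I_i$ is at most $C\bar t_i^{\,1+3/p}$. Its total variation from the start of $I_i$ onwards is therefore at most

$$C\sum_{i'\ge0}\big(1/\bar t_i+i'/A\big)^{-1-3/p}\le C\,\bar t_i^{\,3/p}.\tag{4.6}$$

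For small $\bar u$, it follows that $|\zeta-\xi_0|\le u_0^{1/p}$ throughout. So $\zeta$ stays in a compact subset of $B$, and $\hat\xi=\Phi_\tau(\zeta)\in B$ by forward invariance. Since $\xi_k-\hat\xi(t_k)=O(t_k^3)$, we conclude that $k_*=+\infty$.

Thus $t\to0$. By (4.3), $\theta\to+\infty$ and $\bar t_i\ge(1/t_0+Ci)^{-1}$. By (4.4), $\tau\to+\infty$. By (4.6), $\zeta$ converges to a point $\Pi(z_0)\in B$, and

$$|\zeta-\Pi(z_0)|\le Ct^{3/p},\qquad |\hat\xi-\Phi_\tau(\Pi(z_0))|\le Ct^{2/p}.\tag{4.7}$$

Let $\tau_k$ be the value of $\tau$ at $t=t_k$. All coordinates of $z_k$ other than $\xi_k$ are $O(t_k)$. So (4.5) and (4.7) give (4.2). Since $\chi\le1$, we have $\tau_{k+1}-\tau_k\le Ct_k^{-2}(t_k-t_{k+1})\to0$. The bound $t_k-t_{k+1}\le t_k^\ell$ gives $1/t_k\le1/t_0+k$, and then (4.5) gives $\tau_k\le C\log(k+2)$.

*Step 4: every orbit occurs.* The value of $\zeta$ at $t_k$ is continuous in $z_0$. The continuous functions $t_k$ decrease to $0$, hence locally uniformly on $\mathcal O$ by Dini's theorem. By (4.7), $\Pi$ is continuous.

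Given $\xi^*\in B$, take a closed ball $B'\subset B$ of positive radius centred at $\xi^*$. For small $u$ and all $\xi\in B'$, the point $Z(u,0,\xi,0)$ lies in $\mathcal O$, and its image under $\Pi$ is within $u^{1/p}$ of $\xi$. Hence, for small $u$,

$$\xi\mapsto\xi^*+\xi-\Pi(Z(u,0,\xi,0))$$

maps $B'$ continuously into itself. Brouwer's theorem gives a fixed point, and there $\Pi(Z(u,0,\xi,0))=\xi^*$. ∎

## 5 Application: "learning to play Nash" in ordinal potential games.

We return to the three conclusions of [10]: convergence, finite time and speed of convergence.

**Corollary 5.1.** *Let $U$ have a power singularity. Each of the following occurs under $U$ in some two-player polynomial exact potential game, with Euclidean costs and constant equal weights. In each case the plays are bounded and their accumulation points are Nash equilibria.*

*(i) On $\mathbb R^4\times\mathbb R^6$, every play from a nonempty open set has a whole circle as its set of accumulation points.*

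*(ii) On $\mathbb R^4\times\mathbb R^6$, every play from a nonempty open set converges to $0$, has infinite learning time, and satisfies $|z_k|\ge C^{-1}(\log k)^{-1/2}$ for large $k$.*

*(iii) Given the limit set $\Omega$ of any bounded forward orbit of any polynomial vector field, some play has $\iota(\Omega)$ as its set of accumulation points.*

*In particular, taking $U(r)=r^3$, all three occur for the ordinary alternating proximal replies in a game with polynomial losses $F^3,G^3$ and polynomial ordinal potential $H$.*

*Proof.* In Theorem 4.2 we have $\tau_k\to+\infty$ and $\tau_{k+1}-\tau_k\to0$. So the accumulation set of the play is the image under $\iota$ of the limit set of the orbit of $\Pi(z_0)$.

For (i), take $v(\xi)=(-\xi_2,\xi_1)$ on the unit disc, and the open set $\Pi^{-1}(B\setminus\{0\})$.

For (ii), take $v(\xi)=(-\xi_2,\xi_1)-|\xi|^2(1-|\xi|^2)\xi$ on the unit disc, and again $\Pi^{-1}(B\setminus\{0\})$. Nonzero orbits rotate at unit angular speed, with radius asymptotic to $(2\tau)^{-1/2}$. The error in (4.2) is negligible compared with this radius. The lower bound on $|z_k|$ follows from $\tau_k\le C\log(k+2)$. Choose indices $k_i$ with $\tau_{k_i}-i\pi\to0$. Then $|z_{k_{i+1}}-z_{k_i}|\ge C^{-1}i^{-1/2}$ for large $i$, so the length is infinite.

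For (iii), choose $R$ so that the closure of the orbit lies in $B$, and replace the field $v$ by $(R^2-|\xi|^2)v$. This makes $B$ invariant and only reparametrizes the orbit. Now use the surjectivity of $\Pi$. ∎

**Corollary 5.2.** *For a semialgebraic utility $U$, the following are equivalent.*

*(a) $U$ is locally bi-Lipschitz.*

*(b) Under $(\mathcal A)$, whenever $H$ is a KL function, every bounded play has finite learning time.*

*(c) In every two-player polynomial exact potential game, with Euclidean costs and $\lambda_k=\mu_k=1$, every bounded play converges.*

*Proof.* Theorem 4.1 shows that (a) implies (b), and (b) implies (c) because polynomials are KL functions. If (a) fails, Lemma 2.1 and Corollary 5.1(i) show that (c) fails. ∎

**Remark 5.1.** The example also shows that the positive lower bound on the weights in [10] cannot be replaced by $\sum\lambda_k=\sum\mu_k=+\infty$, even for $U(r)=r$. Take a play from Corollary 5.1(i) for the cube, and set

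$$\tilde\lambda_k=3\lambda F(x_{k+1},y_k)^2,\qquad \tilde\mu_k=3\lambda G(z_{k+1})^2.$$

These weights lie between $t_k^K$ and $Ct_k^4$. The play satisfies the optimality conditions of the alternating proximal algorithm for $H$ with these weights. By the localization and strict convexity argument of Lemma 4.1, its points are the unique global minimizers of the subproblems. Both series diverge, since $t_k^K\ge(t_k-t_{k+1})/t_k$ and $t_k\to0$.

## 6 When an accumulation point is an inertial Nash equilibrium

One conclusion holds for every utility: bounded plays approach the set of inertial equilibria.

**Proposition 6.1.** *Assume $(\mathcal A)$ and let $U$ be any utility. Along a bounded play, $d(z_k,z_{k+1})\to0$. Every accumulation point $(x^*,y^*)$ satisfies, for all $x\in M$ and $y\in N$,*

$$U(F(x^*,y^*))\le U(F(x,y^*))+\frac{C_M^2(x^*,x)}{2\lambda_-},\qquad U(G(x^*,y^*))\le U(G(x^*,y))+\frac{C_N^2(y^*,y)}{2\lambda_-}.$$

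*Proof.* No move increases $H$, so its values converge. Hence $F(x_k,y_k)-F(x_{k+1},y_k)\to0$. Since $U$ is uniformly continuous on bounded intervals, (2.1) gives $d_M(x_k,x_{k+1})\to0$. Likewise $d_N(y_k,y_{k+1})\to0$. Now pass to the limit along a subsequence in

$$U(F(x_{k+1},y_k))\le U(F(x,y_k))+\frac{C_M^2(x_k,x)}{2\lambda_-},$$

using $|C_M(x_k,x)-C_M(x^*,x)|\le\beta d_M(x_k,x^*)$. The argument for $G$ is the same. ∎

## 7 An example from Psychology: loss aversion and diminishing sensitivity

The discussion of motivation in [10] refers to the S-shaped value function of prospect theory. Written in terms of losses, its usual parametric form is

$$U(r)=\begin{cases}\phantom{-}\delta\, r^{\nu},& r\ge0,\\ -|r|^{\nu},& r<0,\end{cases}$$

where $\delta>1$ measures loss aversion and $0<\nu<1$ expresses diminishing sensitivity. Tversky and Kahneman [18] estimate $\delta=2.25$ and $\nu=0.88$.

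Our results separate the two effects. If $\nu=1$, then $U$ is bi-Lipschitz. Under the assumptions of Theorem 4.1, bounded plays then have finite learning time, however strong the loss aversion. If $\nu\ne1$, then $U$ has a power singularity with $m=\nu-1$. However close $\nu$ is to $1$, there is then a polynomial potential game in which two agents with this same value function never settle, from an open set of initial actions.

## 8 Conclusion.

The convergence, finite time and power rates of [10] do not extend from exact to ordinal potentials. They fail already for two players, polynomial losses, Euclidean costs and constant weights, and any bounded orbit of a polynomial vector field can appear as the asymptotic behaviour of a play. For semialgebraic utilities, the dividing line for convergence is the local bi-Lipschitz property.

Our examples have non-isolated equilibria, and we have not tried to minimize their degrees or dimensions. We leave open the case of two scalar actions. We also leave open the case of utilities that are neither locally bi-Lipschitz nor singular like a power.
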